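# The Price of Habit Formation in Digital Therapeutics: A Sharp Threshold for Online Learning under Endogenous Adherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A digital therapeutic (DT) must learn a patient's parameters while treating that patient. When adherence reinforces itself, a brief error can end a habit that would have lasted a long time. We ask how much total treatment benefit learning must sacrifice in the engagement model of Pulick et al. (2026). **Methodology/results:** We determine the minimax undiscounted regret over $T$ days and $M$ treatments, up to factors polynomial in $\log T$ and the state's memory length $\tau$. The answer depends on habit strength, the ratio of the adherence effect to the decay rate of engagement. If habit strength is at most $4$, the rate is $\sqrt{MT}$. If any larger value is allowed, the rate is $M^{1/3}T^{2/3}$ for horizons up to exponential in $\tau$. The upper bound requires no mixing, diameter, or span condition. It rests on a new sensitivity theorem: perturbing the log-odds of adherence by $\zeta$ costs an optimal policy only $O(\tau\zeta)$ per day, however long habits last. **Managerial implications:** Below the threshold, optimism is rate-optimal. Above it, an individual trial followed by a washout and a robust treatment plan is rate-optimal over these horizons.

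## 1. Introduction

Many behavioral interventions succeed only if the recommended behavior becomes routine. A patient who follows today's recommendation may be more likely to follow tomorrow's, and this feedback can sustain either engagement or disengagement. A DT has one trajectory per patient in which to learn these effects. Its provider therefore needs to know how much benefit the patient loses over the course of treatment, compared with care by someone who knew the effects in advance.

Pulick et al. (2026) introduced a model of this feedback, with a linear engagement state and logistic adherence. Their algorithm, UCB-BOLD, has $\tilde O(\sqrt T)$ regret under a discounted criterion. That criterion evaluates the current policy from the states the algorithm actually visits. It does not record the full cost of leading a patient into lasting disengagement. In this paper, we study total undiscounted reward in the same model and show that the adherence effect changes the achievable learning rate.

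### 1.1. Problem Context: Habits and Tipping Points

Under a fixed treatment, the expected next state is $ax+b+c\sigma(x+\mu)$. Here $a$ is persistence, $c$ is the adherence effect, and $\sigma$ is the sigmoid. For $c\geq0$, the largest slope of this map is $a+c/4$. When $c/(1-a)>4$, the patient can have two stable engagement levels separated by a tipping point.

Two timescales then arise. The direct effect of one day fades after about $1/(1-a)$ days, but a habit can last exponentially longer. General regret bounds depend on the longer timescale. We identify what can be guaranteed in terms of the shorter one.

### 1.2. Contribution

We make four contributions:

1. We prove that optimal policies tolerate adaptive perturbations of adherence, at a cost linear in the memory length and independent of habit lifetimes (Theorem 1).
2. We give an algorithm with $\tilde O(M^{1/3}T^{2/3})$ undiscounted regret for every patient in the model. Its constants are polynomial in the memory length and the state range (Theorem 2).
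3. We show that $\tilde O(\sqrt{MT})$ regret, with polynomial dependence on memory, is attainable when habit strength is at most $4$ (Theorem 3).
4. We prove matching lower bounds in $M$ and $T$ for every admissible noise law (Theorem 4). Together, these results locate the transition exactly at $4$ (Theorem 5).

## 2. Literature review

Three streams of literature are relevant.

### 2.1. Learning with behavioral dynamics

The closest work is Pulick et al. (2026), whose model we adopt and who leave regret lower bounds open. Mintz et al. (2020) study bandits with habituation and recovery. For bandits with latent linear dynamics, Choi et al. (2025) obtain $\tilde O(T^{2/3})$ regret by explore-then-commit, and Hwang et al. (2026) improve this to $\tilde O(\sqrt T)$ by optimism. In those bandit models, the random outcome does not feed back into the state. We show that sufficiently strong feedback rules out an analogous improvement with polynomial constants.

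### 2.2. Undiscounted reinforcement learning

General single-trajectory guarantees depend on the diameter (Jaksch et al. 2010) or on the span, which is the range of the relative value function (Bartlett and Tewari 2009, Boone and Zhang 2024, He et al. 2024). They are uninformative for horizons shorter than the span, which can be exponential in $\tau$ here. Anselmi et al. (2022) remove the diameter from the leading regret term for a class of queues, although it remains in a lower-order term. Theorem 2 has no such term. Theorem 3 follows the standard optimism analysis once we bound the span. The $T^{2/3}$ rate reflects costly information, as in partial monitoring (Bartók et al. 2014), even though our states and rewards are fully observed.

### 2.3. Perturbation theory and metastability

For finite chains, small relative changes in transition probabilities have small effects regardless of mixing (O'Cinneide 1993, Thiede et al. 2015). Solan (2003) proves results of this kind for stochastic games, and Li et al. (2021) use multiplicative comparisons in horizon-free episodic learning. These results motivate Theorem 1, but their constants grow with the number of states. Our state is continuous, and changing the dynamics changes the support of the transition law. We instead use a level-crossing argument in the spirit of Tanaka's formula, together with robust dynamic programming (Iyengar 2005, Nilim and El Ghaoui 2005).

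The threshold for the dynamics is analogous to the stability condition for nonlinear Hawkes processes (Brémaud and Massoulié 1996) and to the Curie–Weiss mixing transition (Levin et al. 2010). Our contribution is the corresponding transition in minimax regret.

## 3. Engagement state dynamics and regret criterion

### 3.1. Model definition

On day $t$, the provider chooses $u_t\in\{0,1,\dots,M\}$, where $0$ denotes rest. Adherence is $d_t=0$ under rest and is otherwise Bernoulli with mean $\sigma(x_t+\mu_{u_t})$. The state evolves as

$$x_{t+1}=m_\vartheta(x_t,u_t,d_t)+w_t,\qquad m_\vartheta(x,u,d):=ax+b_u+c_ud,$$

with $b_0=c_0=0$. The initial state $x_1$ is distributed as the noise. The unknown parameter $\vartheta=(a,b,c,\mu)$ lies in a known box $\Theta$ given by $0\le a\le\bar a<1$, $|b_i|\le\bar b$, $|c_i|\le\bar c$, and $|\mu_i|\le\bar\mu$.

**Assumption 1 (Observation).** The provider observes $x_t$ before choosing $u_t$, and observes $d_t$ afterward.

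**Assumption 2 (Noise).** The $w_t$ are i.i.d., with a known symmetric log-concave density supported in $[-\bar w,\bar w]$.

**Assumption 3 (Rewards).** The reward is $r_t=r(x_t,u_t,d_t)$, where $r(x,u,d)=\beta\sigma(x-\beta_0)+\rho_ud$. The coefficients are known, with $\beta,\rho_i\ge0$ and $\beta+\max_i\rho_i\le1$.

This is the model of Pulick et al. (2026), with rewards shifted and scaled into $[0,1]$. Define the memory length and state bound

$$\tau:=\frac1{1-\bar a},\qquad X:=\max\{1,\tau(\bar b+\bar c+\bar w)\}.$$

The interval $\mathcal X=[-X,X]$ is invariant under every $\vartheta\in\Theta$. We assume $2\le M\le T$ and write $\ell:=\log(2XT)$.

### 3.2. Regret and patient classes

Let $V_t(x)$ be the optimal expected reward over days $t,\dots,T$ from state $x$ when $\vartheta$ is known. Set $V_{T+1}=0$, and let $(\pi_t)$ be an optimal Markov policy. The regret of an algorithm is

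$$R_T(\vartheta):=\mathbf E V_1(x_1)-\mathbf E\sum_{t=1}^Tr_t.$$

To isolate the effect of memory, we vary $\tau$ while holding the state range fixed.

**Definition 1 (Patient class).** Fix $\Lambda\ge5$. For $\tau\ge1$ and $\kappa\ge0$, set

$$\bar a=1-1/\tau,\qquad \bar b=\bar c=\bar w=\Lambda/\tau,\qquad\bar\mu=\Lambda.$$

The class $\mathcal P(\tau,\kappa)$ consists of all $\vartheta\in\Theta$ whose *habit strength* $\max_i c_i/(1-a)$ is at most $\kappa$.

In this class $X=3\Lambda$, so adherence probabilities stay uniformly away from zero and one. The bound $\kappa$ does not restrict fatigue effects ($c_i<0$). For a fixed noise law, the minimax regret is

$$\mathfrak R:=\sup_{\text{rewards}}\ \inf_{\text{algorithms}}\ \sup_{\vartheta\in\mathcal P(\tau,\kappa)}R_T(\vartheta).$$

Throughout, $K$ denotes a positive constant that may change between occurrences. It is absolute in results about a general box $\Theta$. In results about $\mathcal P(\tau,\kappa)$, it depends only on $\Lambda$ and $\kappa$.

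## 4. Sensitivity analysis

The value of a single adherence outcome can grow with $T$, so bounding each day's estimation error by its worst-case effect is too crude. We show that days with large stakes are correspondingly rare.

### 4.1. Perturbed adherence

**Definition 2 (Tilted run).** Fix $\vartheta$ and its optimal policy. A *$\zeta$-tilted run* is a process, with history $\mathcal F_t$ at the start of day $t$, that follows $u_t=\pi_t(x_t)$ and $x_{t+1}=m_\vartheta(x_t,u_t,d_t)+w_t$, but has

$$\mathbf P(d_t=1\mid\mathcal F_t)=\mathbf 1_{\{u_t\ne0\}}\,\sigma(x_t+\mu_{u_t}+\zeta_t).$$

Here $\zeta_t$ is $\mathcal F_t$-measurable, $|\zeta_t|\le\zeta$, and $w_t$ is independent of $(\mathcal F_t,d_t)$.

**Theorem 1 (Sensitivity without mixing).** *Let Assumptions 1–3 hold. Every $\zeta$-tilted run started on day $t_0$ at $x\in\mathcal X$ satisfies*

$$\mathbf E\sum_{t=t_0}^Tr_t\ \ge\ V_{t_0}(x)-5000\,X\tau\zeta T.$$

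The proof (Appendix A) assigns a value level to each of $O(X\tau)$ short state intervals. Optimality keeps $V_t(x_t)$ close to the level of its current interval, relative to the upcoming stakes. Since $V_t(x_t)$ has small drift, it cannot repeatedly make large jumps away from so few levels.

### 4.2. Robust planning

Define $\|\vartheta-\vartheta'\|:=\max\{X|a-a'|,\|b-b'\|_\infty,\|c-c'\|_\infty,\|\mu-\mu'\|_\infty\}$. For a nonempty compact $\mathcal C\subseteq\Theta$, the *robust policy* chooses a maximizing action in the recursion

$$U_{T+1}=0,\qquad U_t(x)=\max_u\min_{\vartheta\in\mathcal C}\mathbf E_\vartheta[r_t+U_{t+1}(x_{t+1})\mid x_t=x,u_t=u].$$

This dynamic program has a scalar state, and each inner minimization involves at most four parameters.

**Proposition 1 (Robust planning).** *Suppose $\mathcal C$ contains the true parameter $\vartheta^*$ and lies within distance $\eta$ of it. Let $x,\tilde x\in\mathcal X$ with $|x-\tilde x|\le\eta$. Started on day $t_0$ at $x$, the robust policy has expected reward at least $V_{t_0}(\tilde x)-KX\tau^2\eta T$.*

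The proof (Appendix A) converts errors in the dynamics into tilts of the adherence probabilities.

## 5. Policy optimization

### 5.1. Trial-based algorithm

The first algorithm learns near the resting state, returns the patient to approximately the initial distribution, and then commits to a plan.

**Algorithm 1 (Trial, Washout, Commit).** Set $n=\lceil(T/M)^{2/3}\rceil$ and $\eta=K_0Xe^{\bar\mu}\sqrt{\ell/n}$, for a sufficiently large absolute constant $K_0$.

1. Rest on days $1,\dots,n$. Set $\hat a=\sum_{t\le n}\operatorname{sgn}(x_t)x_{t+1}\big/\sum_{t\le n}|x_t|$.
2. For each treatment $i$, collect $n$ *probes*: rest until $|x_t|\le1$, then recommend $i$ once.
3. Let $\hat b_i$ and $\hat b_i+\hat c_i$ be the averages of $x_{t+1}-\hat ax_t$ over the probes of $i$ with $d_t=0$ and $d_t=1$, respectively. Let $\hat\mu_i$ maximize the adherence likelihood of these probes over $[-\bar\mu,\bar\mu]$.
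4. Rest until a day on which $|x_t|\le\eta$, and rest on that day too.
5. Follow the robust policy for $\mathcal C=\{\vartheta\in\Theta:\|\vartheta-\hat\vartheta\|\le\eta\}$. If an estimate is undefined or $\mathcal C$ is empty, act arbitrarily.

**Theorem 2 (Regret for every patient).** *Let Assumptions 1–3 hold. For every box $\Theta$ and every $\vartheta^*\in\Theta$, Algorithm 1 satisfies*

$$R_T(\vartheta^*)\le KX^2\tau^2e^{\bar\mu}\,M^{1/3}T^{2/3}\,\ell.$$

The proof is in Appendix B. The bound does not involve the inverse noise variance or the smallest adherence probability over $\mathcal X$.

### 5.2. Optimism-based algorithm

For $\vartheta\in\mathcal P(\tau,\kappa)$, let $J_\vartheta$ be the optimal discounted value function with discount factor $\gamma:=1-1/T$.

**Proposition 2 (Span).** *On $\mathcal X$, $\max J_\vartheta-\min J_\vartheta\le H$, and $J_\vartheta$ is $\tau(1+H)/4$-Lipschitz. One may take $H=K\tau^3$ if $\kappa\le4$, and $H=e^{K\tau}$ for every $\kappa$.*

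For each of the $2M+1$ possible pairs $o=(u,d)$, put $\theta_o=(a,b_u+c_ud)^\top$. Let $z_t=(x_t,1)^\top$, $o_t=(u_t,d_t)$, and

$$A_{o,t}=I+\sum_{s<t:\,o_s=o}z_sz_s^\top,\qquad\hat\theta_{o,t}=A_{o,t}^{-1}\sum_{s<t:\,o_s=o}z_sx_{s+1}.$$

Let $N_{i,t}$ count recommendations of $i$ before day $t$. For a sufficiently large $K$, let $\mathcal C_t$ contain those $\vartheta\in\mathcal P(\tau,\kappa)$ for which, for all $o$ and $i$,

$$\|\hat\theta_{o,t}-\theta_o\|_{A_{o,t}}\le K\sqrt\ell,\qquad\Big|\sum_{s<t:\,u_s=i}\big(d_s-\sigma(x_s+\mu_i)\big)\Big|\le K\sqrt{N_{i,t}\ell}.$$

**Algorithm 2 (Optimism).** At the start of each epoch, choose $\vartheta\in\mathcal C_t$ maximizing $J_\vartheta(0)$, or any class member if $\mathcal C_t$ is empty. Follow its optimal discounted policy until some $\det A_{o,t}$ or $1+N_{i,t}$ has doubled, and then start a new epoch.

**Theorem 3 (Regret under optimism).** *Let Assumptions 1–3 hold. On $\mathcal P(\tau,\kappa)$, Algorithm 2 satisfies $R_T\le K\tau H\sqrt{MT}\log T$, with $H$ as in Proposition 2.*

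Both results are proved in Appendix C.

### 5.3. Regret lower bound

**Theorem 4 (Lower bound).** *For every noise law satisfying Assumption 2, $\mathfrak R\ge\sqrt{MT}/K$. If $\kappa>4$, then also*

$$\mathfrak R\ge\frac1{K\tau^6}\min\big\{M^{1/3}T^{2/3},\ e^{\tau/K}\sqrt{MT}\big\}.$$

The proof is in Appendix D. To see the mechanism, ignore powers of $\tau$ and suppose habits last about $D$ days. Roughly once every $D$ days, the patient reaches a tipping point where one adherence outcome is worth $D$. A less valuable treatment that raises adherence by $\Delta\approx1/D$ is worthwhile only on such days, where it gains $\Delta T$ in total. Finding it requires $M/\Delta^2$ samples, whereas tipping points supply only $\Delta T$. These quantities balance at $\Delta=(M/T)^{1/3}$.

### 5.4. Minimax result

Combining Theorems 2–4 gives the main result.

**Theorem 5 (Main regret result).** *Let Assumptions 1–3 hold, with $\tau\ge1$ and $2\le M\le T$. If $\kappa\le4$, then*

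$$K^{-1}\sqrt{MT}\ \le\ \mathfrak R\ \le\ K\tau^4\sqrt{MT}\log T.$$

*If $\kappa>4$, then*

$$\frac{\min\{M^{1/3}T^{2/3},\,e^{\tau/K}\sqrt{MT}\}}{K\tau^6}\ \le\ \mathfrak R\ \le\ K\min\big\{\tau^2M^{1/3}T^{2/3},\,e^{K\tau}\sqrt{MT}\big\}\log T.$$

**Corollary 1.** *With memory length $\tau=\log^2T$, the minimax regret is $\tilde\Theta(\sqrt{MT})$ for $\kappa\le4$ and $\tilde\Theta(M^{1/3}T^{2/3})$ for every $\kappa>4$.*

For a fixed discount factor, the bound of Pulick et al. (2026) is $\tilde O(\sqrt T)$ on these classes, uniformly in $\tau$ and $\kappa$. The transition is therefore invisible under their criterion. The lower bound on total reward applies to every algorithm, including UCB-BOLD with any tuning.

## 6. Managerial implications and limitations

Our results have two main implications:

1. *Adherence effects should be assessed relative to the decay of engagement.* A small daily effect can exceed the threshold when engagement is persistent. The motivating action in the experiments of Pulick et al. (2026) has $c/(1-a)\le3$. Experiments with values above $4$ would examine a different regime.
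2. *A separate trial phase can be an efficient design.* For strongly habit-forming patients, the most consequential decisions may be too rare to supply the data they require. Over the horizons where the $T^{2/3}$ rate applies, no adaptive design improves on the worst-case exponents of Algorithm 1.

### 6.1. Limitations and extensions

Our bounds do not determine the polynomial dependence on $\tau$, and their constants are too conservative for choosing clinical trial lengths. They are worst-case statements, so a particular patient above the threshold may still be easy to treat. We do not claim that the optimistic step of Algorithm 2 is computationally efficient. Finally, the washout uses the model's initial distribution and the absence of permanent dropout. A patient who enrolls with a habit that rest would erase requires a different analysis.

## 7. Conclusion

We characterized the total benefit lost while learning to treat a patient with endogenous adherence. Sublinear regret is always attainable with polynomial dependence on memory, even when habits last exponentially long. Square-root regret is attainable with such dependence exactly when habit strength is bounded by $4$.

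## Appendix A. Sensitivity proofs (Section 4)

We write $\mathbf E_t$ for expectation given $\mathcal F_t$.

**Proof of Theorem 1.** Let $N=\lceil288X\tau\rceil$. It suffices to bound the loss by $16N\zeta T$. Since the loss is at most $T$, assume $\zeta\le1/(16N)$.

For $u=\pi_t(x)\ne0$, define

$$Q_t(x,d)=r(x,u,d)+\mathbf EV_{t+1}(m_\vartheta(x,u,d)+w),\qquad S_t(x)=\sigma'(x+\mu_u)\,|Q_t(x,1)-Q_t(x,0)|.$$

Set $S_t(x)=0$ if $\pi_t(x)=0$. Let $P_t$ be the untilted transition kernel under $\pi_t$. The functions $\log\sigma$, $\log(1-\sigma)$, and $\log\sigma'$ are $1$-Lipschitz. Hence any tilted run with $|\zeta_t|\le1$ satisfies

$$\big|\mathbf E_t[r_t+V_{t+1}(x_{t+1})]-V_t(x_t)\big|\le2|\zeta_t|S_t(x_t),\tag{1}$$

$$e^{-|\zeta_t|}P_tg(x_t)\le\mathbf E_tg(x_{t+1})\le e^{|\zeta_t|}P_tg(x_t)\quad\text{for all }g\ge0.\tag{2}$$

By (1), the loss is at most $2\zeta\Sigma$, where $\Sigma:=\mathbf E\sum_{t=t_0}^TS_t(x_t)<\infty$.

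*Step 1: Nearby states.* Let $\delta=1/(144\tau)$, and take $x,y\in\mathcal X$ with $|x-y|\le\delta$. A controller starting at $y$ on day $t$ can maintain a virtual state started at $x$. It updates that state with the realized actions, adherence, and noise, and applies $\pi$ to it.

After $k$ days, the actual and virtual states differ by $a^k(y-x)$. The virtual process is therefore a tilted run with $|\zeta_{t+k}|\le\bar a^k\delta$. These bounds sum to at most $1$, and the two rewards differ by at most $\bar a^k\delta/4$. The controller earns at most $V_t(y)$, so (1) and (2) give

$$V_t(x)-V_t(y)\le\frac{\tau\delta}4+6\delta\sum_{k=0}^{T-t}\bar a^k\,(P_t\cdots P_{t+k-1}S_{t+k})(x).\tag{3}$$

Partition $\mathcal X$ into intervals $I_1,\dots,I_N$ of length at most $\delta$, and put $v_t^j=\inf_{I_j}V_t$. Return to the original tilted run. Let $j_t$ index the interval containing $x_t$, and let $\Gamma_t=V_t(x_t)-v_t^{j_t}\ge0$. By (2),

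$$(P_t\cdots P_{t+k-1}S_{t+k})(x_t)\le e^{k\zeta}\,\mathbf E_tS_{t+k}(x_{t+k}).$$

Also $\sum_k(\bar ae^\zeta)^k\le\sum_ke^{-k/(2\tau)}\le3\tau$. Summing (3) along the run yields

$$\mathbf E\sum_t\Gamma_t\le T+18\tau\delta\,\Sigma=T+\Sigma/8.\tag{4}$$

*Step 2: Level crossings.* Let $Y_t^j=V_t(x_t)-v_t^j$ and $\Phi_t=\sum_j|Y_t^j|$. One extra day adds between $0$ and $1$ to the optimal value, so $0\le v_t^j-v_{t+1}^j\le1$. Since $r_t\in[0,1]$, (1) and Jensen's inequality imply

$$\mathbf E_t|Y^j_{t+1}|\ge|Y_t^j|-1-2\zeta S_t(x_t).\tag{5}$$

For $j=j_t$ we use a different bound. If $u_t\ne0$, the conditional means of $Y_{t+1}^j$ under the two adherence outcomes differ by at least $|Q_t(x_t,1)-Q_t(x_t,0)|-1$. Each outcome has probability at least $\sigma'(x_t+\mu_{u_t})/2$. Therefore

$$\mathbf E_t|Y_{t+1}^{j_t}|\ge S_t(x_t)/2-1,\tag{6}$$

which also holds under rest. Applying (6) to $j_t$ and (5) to the other indices gives

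$$\mathbf E_t\Phi_{t+1}-\Phi_t\ge\tfrac38S_t(x_t)-\Gamma_t-N.$$

Now sum over $t$, using $\Phi_{T+1}=0\le\Phi_{t_0}$ and (4). We obtain $\Sigma/4\le(N+1)T$. Thus the loss is at most $8(N+1)\zeta T\le16N\zeta T$. ∎

**Proof of Proposition 1.** Since $\vartheta^*\in\mathcal C$, backward induction shows that the robust policy earns at least $U_{t_0}(x)$. By continuity and compactness, the robust recursion has measurable minimizers $\vartheta_t(x,u)$. Consider the auxiliary control problem that uses parameter $\vartheta_t(x,u)$ at $(t,x,u)$. Its optimal value is $U$, so any policy in that problem gives a lower bound on $U$.

A controller who knows the auxiliary problem can recover each $w_t$ from the observed transition. Let it maintain

$$\tilde x_{t_0}=\tilde x,\qquad\tilde x_{t+1}=m_{\vartheta^*}(\tilde x_t,u_t,d_t)+w_t,$$

and choose $u_t=\pi_t(\tilde x_t)$, where $\pi$ is optimal for $\vartheta^*$. Then $|x_{t+1}-\tilde x_{t+1}|\le\bar a|x_t-\tilde x_t|+3\eta$, so $|x_t-\tilde x_t|\le3\tau\eta$ throughout. Hence $(\tilde x_t)$ is a $4\tau\eta$-tilted run for $\vartheta^*$. Its daily rewards differ from the actual ones by at most $\tau\eta$. Theorem 1 completes the proof. ∎

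## Appendix B. Analysis of Algorithm 1 (Section 5.1)

For the analysis, we let the trial and washout continue beyond day $T$ if necessary.

**Lemma 1 (Washout).** *For $0<v\le1$, the expected number of rest days needed to reach $[-v,v]$ from any state in $\mathcal X$ is at most $(2X/v)\lceil\tau\log(2X/v)\rceil$.*

**Proof.** After $\lceil\tau\log(2X/v)\rceil$ rest days, the starting state contributes at most $v/2$ in absolute value. The accumulated noise is symmetric, log-concave, and supported in $[-X,X]$. It therefore lies in $[-v/2,v/2]$ with probability at least $v/(2X)$. Repeating this block gives the claim. ∎

**Lemma 2 (Estimation).** *If $\eta\le1$, then $\|\hat\vartheta-\vartheta^*\|\le\eta$ with probability at least $1-K/T$.*

**Proof.** The hypothesis gives $n\ge K_0^2e^{2\bar\mu}\ell$. Let $\sigma_w^2$ be the noise variance. A centered log-concave density is bounded by $1/\sigma_w$ and satisfies $\mathbf P(|w|>s\sigma_w)\le e^{1-s}$ (Lovász and Vempala 2007, Lemmas 5.5 and 5.7).

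Each $x_t$ contains a fresh noise term, so $|x_t|>\sigma_w/4$ with conditional probability at least $1/2$. Azuma's inequality gives $\sum_{t\le n}|x_t|\ge n\sigma_w/16$, except with probability $T^{-2}$. By symmetry, the variables $\operatorname{sgn}(x_t)w_t$ are i.i.d. copies of $w$. Bernstein's inequality bounds their sum in absolute value by $K\sigma_w\sqrt{n\ell}$, except with probability $T^{-2}$. Thus $|\hat a-a|\le K\sqrt{\ell/n}$.

For each $i$, Azuma's inequality over its $n$ probes gives, except with probability $3T^{-2}$,

$$\Big|\sum\big(d_t-\sigma(x_t+\mu_i)\big)\Big|\le2\sqrt{n\ell},\qquad\Big|\sum\mathbf 1_{\{d_t=d\}}w_t\Big|\le2\bar w\sqrt{n\ell}\quad(d=0,1).$$

Let $p_0=\sigma'(1+\bar\mu)\ge e^{-1-\bar\mu}/4$. The first bound implies that each outcome occurs at least $np_0/2$ times. The likelihood score has slope at most $-np_0$ on $[-\bar\mu,\bar\mu]$, so $|\hat\mu_i-\mu_i|\le2p_0^{-1}\sqrt{\ell/n}$. Since $|x_t|\le1$ at probes, each average in step 3 has error at most $|\hat a-a|+4\bar wp_0^{-1}\sqrt{\ell/n}$. The result follows from $\bar w\le X$, $M\le T$, and a sufficiently large $K_0$. ∎

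**Proof of Theorem 2.** If $\eta>1$, the result follows from $R_T\le T\le\eta T$. Otherwise, let $\varsigma$ be the last day of step 4. Lemma 1 and $2X/\eta\le\sqrt n$ give $\mathbf E\varsigma\le KX\tau\ell Mn$.

The state $x_{\varsigma+1}$ is within $\eta$ of $w_\varsigma$. This noise is independent of $\mathcal F_\varsigma$ and has the law of $x_1$. On the event of Lemma 2, Proposition 1 applies with radius $2\eta$ and $\tilde x=w_\varsigma$. Since $V_{\varsigma+1}\ge V_1-\varsigma$, the remaining expected reward given $\mathcal F_\varsigma$ is at least

$$\mathbf EV_1(x_1)-\varsigma-KX\tau^2\eta T.$$

This bound holds trivially when $\varsigma\ge T$. Hence $R_T\le\mathbf E\varsigma+KX\tau^2\eta T+K$. Substituting $n$ and $\eta$ proves the theorem. ∎

## Appendix C. Analysis of Algorithm 2 (Section 5.2)

**Proof of Proposition 2.** Run two copies of a patient from different states. Use the same actions, the same noise, and the same uniform variable to generate adherence. Let $Z_t\le2X$ be the distance between the states.

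The adherence outcomes disagree with conditional probability at most $\tanh(Z_t/4)$. If they agree, $Z_{t+1}=aZ_t$. Otherwise $Z_{t+1}=|aZ_t+c_{u_t}|$. Expected daily rewards differ by at most $Z_t/4$.

For a finite horizon, let $\mathcal Z$ be the supremum of $\mathbf E\sum_tZ_t$ over initial states and nonanticipating action rules. Either copy may be the one acting optimally, so any bound on $\mathcal Z$ that is uniform in the horizon also bounds the span.

From distance $z$, the probability of never disagreeing is at least

$$\prod_{k\ge0}\big(1-\tanh(a^kz/4)\big)\ge e^{-\tau z/2}.$$

The sum of distances through the first disagreement is at most $\tau z$. Starting from $z$, therefore,

$$\mathbf E\sum_tZ_t\le\tau z+(1-e^{-\tau z/2})\mathcal Z.\tag{7}$$

Using $z\le2X$ gives $\mathcal Z\le2X\tau e^{X\tau}\le e^{K\tau}$.

Now let $\kappa\le4$ and $z_0=\Lambda/\tau$. If a disagreement reverses the order of the states, the new distance is at most $z_0$. Consequently, when $Z_t>z_0$,

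$$\mathbf E_t\big[Z_{t+1}\mathbf 1_{\{Z_{t+1}>z_0\}}\big]\le aZ_t+4(1-a)\tanh(Z_t/4)\le Z_t-\frac{Z_t^3}{K\tau}\le Z_t-\frac{Z_t}{K\tau^3}.$$

The expected sum of distances before reaching $[0,z_0]$ is thus at most $K\tau^3$. Applying (7) from that point gives $\mathcal Z\le K\tau^3+\Lambda+(1-e^{-\Lambda/2})\mathcal Z$, so $\mathcal Z\le K\tau^3$.

Finally, by the Bellman equation, the modulus of continuity of $J_\vartheta$ satisfies $\omega(\delta)\le(1+H)\delta/4+\gamma\omega(\bar a\delta)$. Iteration gives the Lipschitz bound. ∎

**Proof of Theorem 3.** We use Theorem 2 of Abbasi-Yadkori et al. (2011) in dimension two with unit regularization. For $R$-subgaussian noise, predictable regressors of norm at most $L$, and $\|\theta\|_2\le S$, it states that with probability at least $1-\delta$,

$$\|\hat\theta_t-\theta\|_{A_t}\le R\sqrt{2\log((1+tL^2)/\delta)}+S\quad\text{for all }t.$$

Apply this to the regressors $z_t\mathbf 1_{\{o_t=o\}}$, and apply Azuma's inequality at successive uses of each treatment. A union bound shows that $\vartheta^*\in\mathcal C_t$ for all $t\le T$ with probability at least $1-1/T$. Call this event $\mathcal E$.

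Let $\vartheta^{(t)}$ be the parameter in use on day $t$, and write $J^{(t)}=J_{\vartheta^{(t)}}$. Define

$$\varepsilon_t=\mathbf 1_{\{u_t\ne0\}}|\mu^{(t)}_{u_t}-\mu^*_{u_t}|+\big|(m_{\vartheta^{(t)}}-m_{\vartheta^*})(x_t,u_t,d_t)\big|\le K.$$

The Bellman equation for $J^{(t)}$ and Proposition 2 give

$$\mathbf E_t[r_t+J^{(t)}(x_{t+1})]-J^{(t)}(x_t)\ge\frac{J^{(t)}(0)-H}T-K\tau H\,\mathbf E_t\varepsilon_t.\tag{8}$$

Likewise, telescoping the Bellman inequality for $J_{\vartheta^*}$ shows that $V_1\le J_{\vartheta^*}(0)+2H$. On $\mathcal E$, optimism gives $J^{(t)}(0)\ge J_{\vartheta^*}(0)$. There are at most $KM\ell$ epochs, and the value terms on the left of (8) telescope to at most $H$ in each. Therefore

$$R_T\le KHM\ell+K\tau H\,\mathbf E\sum_t\varepsilon_t.$$

Within an epoch starting at $t'$, we have $1+N_{i,t}\le2(1+N_{i,t'})$. We also have $A_{o,t}\preceq2A_{o,t'}$, because the matrices increase while their determinants at most double. On $\mathcal E$, it follows that

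$$\varepsilon_t\le K\sqrt\ell\,\Big(\mathbf 1_{\{u_t\ne0\}}(1+N_{u_t,t})^{-1/2}+\|z_t\|_{A_{o_t,t}^{-1}}\Big).$$

The regressors are bounded, so the matrix determinant lemma gives $\sum_{t:o_t=o}\|z_t\|^2_{A_{o,t}^{-1}}\le K\ell$ for each $o$. By Cauchy–Schwarz, $\sum_t\varepsilon_t\le K\ell\sqrt{MT}$ on $\mathcal E$. The complement contributes at most $K$ to the expectation. Since $M\le T$, the result follows. ∎

## Appendix D. Lower bound proof (Section 5.3)

### D.1. A patient with a tipping point

Let $\kappa>4$, $\bar C=\min\{\kappa,4.1\}$, and $\epsilon=1/\tau$. For $C\in[4,\bar C]$, define the *base patient* by

$$a=1-\epsilon,\qquad b_i=0,\qquad c_i=C\epsilon,\qquad\mu_i=-C/2\quad(1\le i\le M).$$

In the coordinate $y=x-C/2$, any treatment produces the transition

$$y'=ay+C\epsilon(d-\tfrac12)+w,\qquad d\sim\operatorname{Ber}(\sigma(y)).$$

Call this kernel $P$. Rest has the same effect as $d=0$. With $Y=\Lambda+3$, the interval $\mathcal Y=[-Y,Y]$ is invariant and contains the initial state.

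Set $f(y)=\sigma(y)-1/2$ and $\phi(y)=Cf(y)-y$. On $\mathcal Y$, the step $y'-y$ has mean $\epsilon\phi(y)$, magnitude at most $K\epsilon$, and second moment at least $\epsilon^2/K$. Let $y^*$ be the largest zero of $\phi$. Since $\phi$ is odd and concave on $[0,\infty)$, the product $y\phi(y)$ is nonnegative for $|y|\le y^*$ and negative otherwise. We have $y^*=0$ at $C=4$, and $0<y^*<0.6$ for $4<C\le4.1$.

The kernel is symmetric under $y\mapsto-y$, and the coupling in Appendix C preserves the order of states. Each $P^kf$ is therefore odd and nondecreasing. With $\gamma=1-1/T$, define

$$h=\sum_{k\ge0}\gamma^kP^kf,\qquad G(m)=\mathbf Eh(m+w),\qquad s(y)=G(ay+C\epsilon/2)-G(ay-C\epsilon/2).$$

Then $h$ is odd and nondecreasing, $|h|\le T/2$, and

$$f+Ph-h=Ph/T.\tag{9}$$

The quantity $s(y)\ge0$ measures the future value of one adherence outcome.

**Lemma 3 (Tipping interval).** *There are constants $K_1,K_2,K_3$, depending only on $\Lambda$ and $\kappa$, with the following property. If $K_1\tau^2\le D\le\min\{T^{1/3},e^{\tau/K_2}\}$, then there are $C\in[4,\bar C]$ and an interval $I$ such that:*

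1. *$h(Y)=D$;*
2. *$s(y)\ge D/(2\tau)$ on $I$;*
3. *under $P$, the expected time to reach $I$ from any point of $\mathcal Y$ is at most $K_3\tau D-1$.*

**Proof.** We choose $K_2$ first and then take $K_1$ large. Since $e^{\tau/K_2}\ge D\ge K_1$, we may assume that $\tau$ and $D$ exceed any required constant.

*Step 1: Calibration.* While $y>y^*$, the bounded function $(Y-y)^2$ has drift at least $\epsilon^2/K$. The expected time from $Y$ to $(-\infty,y^*]$ is therefore at most $K\tau^2$. By (9), $|Ph-h|\le1$, so optional stopping and monotonicity give

$$h(Y)\le h(y^*)+K\tau^2.\tag{10}$$

At $C=4$, this gives $h(Y)\le K\tau^2\le D$.

At $C=\bar C$, we have $\phi\ge\phi_0>0$ on $[y^*/3,2y^*/3]$, with $\phi_0$ depending only on $\kappa$. To fall from $Y$ below $y^*/3$, the chain must cross this interval. For large $\tau$, this requires some $m\ge1$ consecutive centered increments to sum to at most $-(y^*/6+m\epsilon\phi_0)$. For a fixed time window, Azuma's inequality bounds this probability by

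$$\exp\Big(-\frac{(y^*/6+m\epsilon\phi_0)^2}{Km\epsilon^2}\Big)\le e^{-\tau/K'}$$

for a constant $K'$. A union bound over windows shows that the probability of falling within $k$ steps is at most $k^2e^{-\tau/K'}$.

Thus $P^kf(Y)\ge f(y^*/3)/2$ for $k\le e^{\tau/(3K')}$. Also $P^kf(Y)\ge0$ for all $k$, and $\gamma^k\ge1/4$ for $k\le T$. Taking $K_2=6K'$ gives

$$h(Y)\ge K^{-1}\min\{T,e^{\tau/(3K')}\}\ge D^2/K\ge D.$$

The series for $h(Y)$ has continuous terms and converges uniformly in $C$. Some $C\in[4,\bar C]$ therefore has $h(Y)=D$. Fix this $C$. By (10), $h(y^*)\ge D/2$, and in particular $y^*>0$.

*Step 2: Crossing times.* We have

$$\mathbf E[y'^2-y^2\mid y]\ge2\epsilon y\phi(y)+\epsilon^2/K.\tag{11}$$

Hence the expected exit time from $(-y^*,y^*)$ is at most $K\tau^2$.

Start from $y>0$, and let $\varsigma$ be the time needed to reach $(-\infty,0]$, truncated at an arbitrary finite time. On $(0,Y]$, $y\phi(y)\ge-Kf(y)$. Equations (11) and (9) give

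$$\frac{\epsilon^2}K\mathbf E\varsigma\le Y^2+K\epsilon\,\mathbf E\sum_{0\le t<\varsigma}f(y_t)\le Y^2+K\epsilon\Big(2D+\frac DT\mathbf E\varsigma\Big).$$

Since $D/T\le D^{-2}\le\epsilon/K_1$, the last term can be absorbed on the left. Removing the truncation yields $\mathbf E\varsigma\le K\tau D$.

From any $y\le0$, symmetry and the monotone coupling show that the chain reaches $(-\infty,-y^*]$ before $[y^*,\infty)$ with probability at least $1/2$. By repeating attempts, it reaches $(-\infty,-y^*]$ from any state in expected time at most $K\tau D$. By symmetry, the same holds for $[y^*,\infty)$.

*Step 3: The interval.* We have $G(0)=0$ and $G(y^*+\bar w)\ge D/2$. For large $\tau$, divide $[0,y^*+\bar w]$ into at most $\tau$ pieces of length at most $\epsilon$. On one piece, with midpoint $m_0$, $G$ increases by at least $D/(2\tau)$. Set

$$y_0=m_0/a,\qquad I=[y_0-\tfrac32\epsilon,\ y_0+\tfrac32\epsilon].$$

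For $y\in I$, the interval $[ay-C\epsilon/2,ay+C\epsilon/2]$ contains that piece because $C\ge4$. This proves part 2.

Since $0\le y_0\le y^*+K\epsilon$, every passage from $(-\infty,-y^*]$ to $[y^*,\infty)$ comes within $K\epsilon$ of $y_0$. For large $\tau$, this neighborhood lies in $[-0.9,0.9]$. There, the event $\{d=1,|w|\le\epsilon/20\}$ moves the state up by an amount in $[\epsilon,3\epsilon]$. The corresponding event with $d=0$ moves it down by such an amount.

Each event has probability at least $1/K$, since symmetric unimodality gives $\mathbf P(|w|\le\epsilon/20)\ge1/(20\Lambda)$. These moves cannot jump over $I$. From this neighborhood, the chain therefore enters $I$ within $K$ steps with probability at least $1/K$. Step 2 and repeated attempts prove part 3. ∎

### D.2. Proof of Theorem 4

We use the bound $\operatorname{KL}(\operatorname{Ber}(\sigma(y))\,\|\,\operatorname{Ber}(\sigma(y+\Delta)))\le\Delta^2/8$. Let $N_i$ be the total number of recommendations of treatment $i$.

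*Step 1: The square-root bound.* This is the standard bandit argument (Lattimore and Szepesvári 2020, Chapter 15). Take $a=0$, $b=c=0$, $\beta=0$, $\rho_i=1$, and $\Delta=\sqrt{M/T}$. Patient $0$ has $\mu_1=\Delta$ and all other shifts zero. Choose $j\ge2$ with $\mathbf E_0N_j\le T/(M-1)$, and let patient $j$ differ only in having $\mu_j=2\Delta$.

The divergence between the trajectory laws is at most $1$. The Bretagnolle–Huber inequality gives $\mathbf P_0(N_1\le T/2)+\mathbf P_j(N_1>T/2)\ge1/(2e)$. Each suboptimal action costs at least $\Delta/K$, so $\mathfrak R\ge\sqrt{MT}/K$.

*Step 2: Instances above the threshold.* Let $\kappa>4$ and $D=\min\{(T/M)^{1/3},e^{\tau/K_2}\}$. It suffices to prove

$$\mathfrak R\ge\sqrt{MDT}/(K\tau^6).\tag{12}$$

If $D<K_1\tau^2$, this follows from Step 1. Otherwise take $C$ and $I$ from Lemma 3, and define

$$q=\sigma'(Y+1),\qquad\Delta=\sqrt{MD/T},\qquad g=\frac{q\Delta D}{4\tau},\qquad W=\frac{gT}{K_3\tau D}=\frac{q\Delta T}{4K_3\tau^2}.$$

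Since $\Delta D\le1$, both $\Delta$ and $g$ are at most $1$. Since $\Delta T\ge D^2$, enlarging $K_1$ ensures $W\ge40D$.

Use the rewards $\beta=0$, $\rho_1=1$, and $\rho_i=1-g$ for $i\ge2$. Patient $0$ is now the base patient. Patient $j\ge2$ differs only in having $\mu_j$ increased by $\Delta$. All these patients belong to $\mathcal P(\tau,\kappa)$. Fix an algorithm, write $R_j$ for its regret on patient $j$, and write $V^j$ for that patient's optimal value.

For patient $0$, the monotone coupling shows that always recommending treatment $1$ produces at least as much adherence as any other policy. Hence

$$R_0\ge gq\sum_{j\ge2}\mathbf E_0N_j.\tag{13}$$

*Step 3: Regret under an alternative.* For a given patient, let $\alpha(y,u)$ be $\mathbf E[r+h(y')\mid y,u]$ minus the same quantity under treatment $1$. By (9) and telescoping,

$$\Big|\mathbf E\sum_{t_0\le t<\varsigma}\big(r_t-\tfrac12-\alpha(y_t,u_t)\big)\Big|\le3D.\tag{14}$$

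This holds for every policy, every starting state in $\mathcal Y$, and every stopping day $\varsigma\le T+1$ that is determined before that day's adherence is drawn.

We have $\alpha\le0$ except when treatment $j$ is given to patient $j$. In that case,

$$\alpha(y,j)=\big(\sigma(y+\Delta)-\sigma(y)\big)\big(1+s(y)\big)-g\sigma(y+\Delta).$$

Since $s\le2D$, this is at most $\Delta D$ on $\mathcal Y$. On $I$, it is at least $q\Delta D/(2\tau)-g=g$.

For patient $j$, consider recommending $j$ on $I$ and treatment $1$ elsewhere. Between visits to $I$, the process follows $P$. By Lemma 3, the conditional expected time until the next visit is at most $K_3\tau D$. Optional stopping at the first visit after day $T$ shows that the expected number of visits by day $T$ is at least $T/(K_3\tau D)-1$. By (14),

$$\mathbf EV_1^j(x_1)\ge T/2+W-4D.\tag{15}$$

Next, patient $j$'s optimal policy applied to patient $0$ is a $\Delta$-tilted run for patient $j$. Theorem 1 and (14) therefore give, on $\mathcal Y$,

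$$V_t^j\le V_t^0+K\tau\Delta T\le(T-t+1)/2+3D+K\tau^3W.\tag{16}$$

Let $n_0=\lfloor W/(4\Delta D)\rfloor$. Stop the algorithm on the day it selects $j$ for the $(n_0+1)$st time, or at $T+1$ if it never does. Apply (14) before that day and (16) from that day onward. Its expected reward on patient $j$ is at most

$$T/2+W/4+6D+K\tau^3W\,\mathbf P_j(N_j>n_0).$$

Combining this with (15) and $W\ge40D$ yields

$$R_j\ge W/2-K\tau^3W\,\mathbf P_j(N_j>n_0).\tag{17}$$

*Step 4: Change of measure.* Suppose $R_0\le\lambda W$ for some $\lambda\in(0,1/4]$. By (13), some $j\ge2$ has $\mathbf E_0N_j\le2\lambda W/(gqM)$. Markov's inequality gives $\mathbf P_0(N_j>n_0)\le K\lambda\tau$.

The two patients differ only in their adherence to treatment $j$. By the chain rule,

$$\operatorname{KL}(\mathbf P_0\|\mathbf P_j)\le\Delta^2\,\mathbf E_0N_j/8\le K\lambda/\tau.$$

For any event $E$, the Hellinger bound gives $\big(\sqrt{\mathbf P_j(E)}-\sqrt{\mathbf P_0(E)}\big)^2\le\operatorname{KL}(\mathbf P_0\|\mathbf P_j)$. Thus $\mathbf P_j(N_j>n_0)\le K\lambda\tau$.

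Choose $\lambda=1/(K_4\tau^4)$ with $K_4$ a sufficiently large constant. Then (17) gives $R_j\ge W/4\ge\lambda W$. Every algorithm therefore has regret at least $\lambda W$ on one of these patients. Since $\lambda W\ge\sqrt{MDT}/(K\tau^6)$, this proves (12) and the theorem. ∎
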